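# One Number per Round: The Price of Aggregate Feedback in Bandit Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit data-driven optimization, a learner assigns interventions to $n$ individuals per round and observes one total cost, part of which it has not modeled. We ask how much this number is worth when the unmodeled cost is arbitrary. For every policy class of finite VC dimension, we determine how many rounds are needed to find an $\varepsilon$-optimal policy, up to factors polynomial in the VC dimension and $\log(n/\varepsilon)$. After $T\ge n$ rounds, aggregation multiplies the optimal error by the combinatorial discrepancy of the class on $n$ points. With fewer rounds, a second obstruction appears, governed by determinants. Our algorithm CORAL meets both bounds. For cumulative regret we prove a dichotomy. When $T\ge n^2$, the minimax regret of a fixed class is $\tilde\Theta(\sqrt{nT})$ if its star number is finite, and $\tilde\Theta(n\sqrt T)$ otherwise. For decision trees we determine the regret for all $n$ and $T$.

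## 1 Introduction

A public program often acts on many people at once and learns how it did from one figure. A food rescue platform notifies hundreds of volunteers and then sees the week's count of complaints. A school district assigns tutoring and then receives the average of an anonymous survey. A round may take a month, so the program cannot afford many.

Shi et al. (2022) model this workflow as *bandit data-driven optimization*. In each of $T$ rounds, $n$ individuals receive interventions. The learner observes a total cost made of a modeled part and an unmodeled part. Their algorithm PROOF has regret $\tilde O(n\sqrt T)$ in a linear model. However, PROOF is updated with each individual's own cost, which the framework does not reveal. It also needs the unmodeled cost to be linear, which is itself a model. A basic question remains:

> If only the total is seen and the unmodeled cost is arbitrary, is a round worth $n$ observations, or one?

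The answer depends on the class of policies that the program is willing to deploy. Let $\operatorname{disc}(n)$ be the discrepancy of that class on $n$ points. Our main theorem shows that the number of rounds needed to find an $\varepsilon$-optimal policy is essentially
$$\frac{\operatorname{disc}(n)^2}{n\varepsilon^2}+\kappa(\varepsilon),$$
where $\kappa(\varepsilon)$ is defined by determinants and does not depend on $n$. Thus a round is worth $n/\operatorname{disc}(n)^2$ observations, and $\kappa(\varepsilon)$ rounds are needed however large the population is. Up to logarithms, a round is worth $n$ observations for bounded-depth decision trees, but only $n^{1/m}$ for linear rules in $m$ features.

We then charge for the cost incurred while learning. Over long horizons, no intermediate rate survives: a round is worth $n$ observations if the star number of the class is finite, and one otherwise.

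## 2 Related Work

With individual outcomes, a VC class of policies is learned at the rate $(nT)^{-1/2}$ (Kitagawa and Tetenov, 2018). Weighting estimators for a sum of effects appear in slate recommendation (Swaminathan et al., 2017) and under clustered interference (Zhang and Imai, 2023). Our baseline in Section 4.1 is of this type, and its error bound does not improve with $n$. Yu et al. (2026) estimate a global treatment effect from aggregate data, without learning an individualized policy.

Learning from label proportions also uses sums. With random bags, the sample size can grow linearly in the bag size (Busa-Fekete et al., 2025), and curated bags can help (Chen et al., 2023). Our learner cannot choose its bags. It chooses interventions, which turns a total into a noisy correlational statistical query in the sense of Feldman (2008).

The closest mathematics comes from differential privacy, where discrepancy and factorization norms govern the error of linear queries (Muthukrishnan and Nikolov, 2012; Nikolov et al., 2013; Edmonds et al., 2020). We borrow the idea of factorizing the queries. Our problem also has a limited number of measurements, an adaptive learner, and a cost for each measurement. Harshaw et al. (2024) use discrepancy to balance an experiment. Our design deliberately unbalances it, because balanced effects cancel in a total.

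| Setting | Feedback | Error after $T$ rounds |
|---|---|---|
| Standard policy learning | $n$ costs | $\tilde\Theta((nT)^{-1/2})$ |
| Uniform randomization with weighting | total | $\tilde O(T^{-1/2})$ |
| This paper, $T\ge n$ | total | $\tilde\Theta(\operatorname{disc}(n)(nT)^{-1/2})$ |

*Table 1: Rates for a fixed VC class.*

## 3 Bandit Data-Driven Optimization with Aggregate Feedback

There are two interventions, the default $0$ and the treatment $1$. Section 4.5 allows more.

> **Procedure 1.** For $t=1,\dots,T$:
> 1. Observe features $x_1,\dots,x_n$, drawn i.i.d. from an unknown distribution $D_x$ on $X$.
> 2. Choose interventions $w_1,\dots,w_n\in\{0,1\}$.
> 3. Observe labels $c_i\sim D(w_i)_{c|x_i}$.
> 4. Observe the total $u=\sum_i z_i$, where $z_i=p(c_i,w_i)+q(x_i,w_i)+\eta_i$.

Here $p$ is the known cost, $q$ is the unmodeled cost, and $\eta_i$ is noise. Individuals are independent given their features and interventions. We assume only that $g(x,w)=\mathbb E[z\mid x,w]$ lies in $[-1,1]$ and that $z-g(x,w)$ is conditionally 1-sub-Gaussian. Interventions may affect labels in any way.

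This is the feedback of Procedure 1 in Shi et al. (2022), with the per-individual noise used in their algorithm. Unlike them, we let $q$ depend on who receives the intervention. For example, notifications may annoy distant volunteers more than nearby ones. Our lower bounds use this freedom.

An arbitrary cost cannot be optimized pointwise, so we compete with a class $\Pi$ of policies $\pi:X\to\{0,1\}$. It has VC dimension $1\le d<\infty$ and meets the usual measurability conditions. Let
$$V(\pi)=\mathbb E\,g(x,\pi(x)),\qquad V^*=\inf_{\pi\in\Pi}V(\pi),\qquad \tau(x)=g(x,1)-g(x,0).$$
Then $V(\pi)$ equals $\mathbb E[\pi\tau]$ plus a constant. The minimax *error* of a final policy $\hat\pi\in\Pi$ and the minimax *regret* are
$$\varepsilon^*(n,T)=\inf\sup\ \mathbb E[V(\hat\pi)-V^*],\qquad R^*(n,T)=\inf\sup\ \mathbb E\sum_{t,i}\big(g(x_i^t,w_i^t)-V^*\big).$$
The infimum is over learners and the supremum is over instances. Assignments made during learning are unrestricted.

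### 3.1 Three Measures of a Policy Class

The *discrepancy* and the *determinant profile* of $\Pi$ are
$$\operatorname{disc}(n)=\max_{\substack{k\le n\\x_1,\dots,x_k}}\ \min_{\chi\in\{\pm1\}^k}\ \max_{\pi\in\Pi}\Big|\sum_j\chi_j\pi(x_j)\Big|,\qquad D(k)=\max_{\substack{\pi_1,\dots,\pi_k\\x_1,\dots,x_k}}\big|\det[\pi_i(x_j)]\big|^{1/k}.$$
Put $\bar D(n)=\max_{k\le n}D(k)\ge1$. The theorems of Lovász et al. (1986) and Matoušek (2013, Theorem 2), with Sauer's lemma, give
$$\tfrac12\bar D(n)\le\operatorname{disc}(n)\le Cd\log^{3/2}(2n)\,\bar D(n).\tag{1}$$
Let $\kappa(\varepsilon)$ be the largest $k$ with $D(k)\ge\varepsilon k$, or $0$ if there is none. Hadamard's inequality gives $D(k)\le\sqrt k$, so $\kappa(\varepsilon)\le\varepsilon^{-2}$.

The *star number* $s$ (Hanneke and Yang, 2015) is the largest $k$, possibly infinite, for which there are points $x_1,\dots,x_k$ and policies $\pi_0,\dots,\pi_k$ such that, among these points, $\pi_j$ differs from $\pi_0$ exactly at $x_j$.

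**Notation.** $C$ and $c$ are positive absolute constants. Let $L=d\log(4nT/\delta)$, where $\delta$ is the failure probability, or $1$ if none is mentioned. We write $a\lesssim b$ for $a\le CL^Cb$. For a fixed class, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors and constants that depend on the class.

## 4 Algorithms and Regret Analysis

Proofs are deferred to Appendix A.

### 4.1 With Independent Assignments

We start with what ordinary randomization provides.

**Lemma 1.** *In two rounds, treat each individual independently with probability $\alpha(x)$, bounded away from $0$ and $1$. Let $u,u'$ be the totals, and let $(x_i,w_i)$ come from the first round. For bounded $f$, define*
$$Z_f=\frac{u-u'}{n}\sum_{i=1}^n f(x_i)\frac{w_i-\alpha(x_i)}{\alpha(x_i)(1-\alpha(x_i))}.$$
*Then $\mathbb EZ_f=\mathbb E[f\tau]$ and $\mathbb EZ_f^2\le C\,\mathbb E\big[f^2/(\alpha(1-\alpha))\big]$.*

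So a round is worth at least about one observation. Exponential weights, as in EXP4 (Auer et al., 2002), turns this into a baseline.

**Theorem 2.** *For every class, $R^*(n,T)\lesssim n\sqrt T$.*

### 4.2 CORAL: Correlated Assignment for Learning from Totals

To do better, we treat similar individuals alike, so that their effects add up in the total. One round then measures one direction of $\tau$ with noise of order $n^{-1/2}$. The difficulty is that fewer than $T$ directions must serve all policies.

We find them by the greedy procedure from reduced basis methods (DeVore et al., 2013). Take a finite $\Pi_0\subseteq\Pi$ and a finitely supported distribution $\mu$. Choose $\pi_j\in\Pi_0$ farthest in $L_2(\mu)$ from the span of $\pi_1,\dots,\pi_{j-1}$, and call that distance $\rho_j$.

**Lemma 3.** *We have $\rho_j^2\le eD(j)^2/j$. Moreover, $D(k)^2/k\le eD(j)^2/j$ whenever $j\le k$.*

The next lemma splits each policy into a low-dimensional part and a small remainder. Let $I=\lceil\log_2 2n\rceil$.

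**Lemma 4.** *Suppose $\log|\Pi_0|\lesssim1$, $k\le T$, and $nT\lesssim N\le nT$. From $I$ independent samples of $N$ features, one can compute a map $b:X\to\mathbb R^{Ik}$ and vectors $a_\pi$ for $\pi\in\Pi_0$ such that*
$$\pi(x)=\langle a_\pi,b(x)\rangle+r_\pi(x),\qquad\|b(x)\|\le1,\qquad\|a_\pi\|\lesssim\bar D(k).$$
*With probability $1-\delta$, every $\pi\in\Pi_0$ satisfies $\mathbb E\,r_\pi^2\lesssim D(k)^2/k+\bar D(k)^2/n$.*

CORAL measures the first part with a weighing design (Hotelling, 1944) and the remainder with Lemma 1.

> **Algorithm 2: CORAL**, with parameter $k$.
> 1. Assign by fair coins for $I+1$ blocks of $\lfloor T/(4I+4)\rfloor$ rounds. Form $\Pi_0$ by keeping one representative policy for each labeling of the first block. Apply Lemma 4 to the other blocks.
> 2. Pad $b$ and $a_\pi$ with zeros to dimension $M$, the least power of two with $M\ge Ik$. Multiply the columns of a Hadamard matrix of order $M$ by independent random signs, and call its rows $h_1,\dots,h_M$.
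> 3. Let $B=\sqrt{2\log(4nT/\delta)}$, and let $\psi_j(x)$ be $\langle h_j,b(x)\rangle/B$ clipped to $[-1,1]$.
> 4. For each $j$ and each sign, treat individuals independently with probability $(1\pm\psi_j(x))/2$ for $\lfloor T/(8M)\rfloor$ rounds. Let $y_j$ be the average cost per individual under $+$ minus that under $-$. Set $\hat\theta=(B/M)\sum_jy_jh_j$.
> 5. Assign by fair coins in the remaining rounds. From $\lfloor T/4\rfloor$ pairs of them, compute a median of means $\hat r_\pi$ of $Z_{r_\pi}$.
> 6. Set $\hat G(\pi)=\langle a_\pi,\hat\theta\rangle+\hat r_\pi$ and output a minimizer over $\Pi_0$. Other policies inherit the estimate of their representative.

**Theorem 5.** *Let $1\le k\le T/(CL)$. With probability $1-\delta$,*
$$\sup_{\pi\in\Pi}\big|\hat G(\pi)-\mathbb E[\pi\tau]\big|\lesssim\frac{\bar D(k)}{\sqrt{nT}}+\frac{D(k)}{\sqrt{kT}}.$$
*The same bound holds for $\varepsilon^*(n,T)$. In particular, for all $n$ and $T$, both errors can be made*
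$$\lesssim\operatorname{disc}(\min\{n,T\})\Big(\frac1{\sqrt{nT}}+\frac1T\Big).\tag{2}$$

### 4.3 CORAL Is Nearly Optimal for Every Policy Class

The assignments of CORAL never depend on observed costs. The following bounds apply even to learners that adapt after every round and know $D_x$.

**Theorem 6.** *For every class:*

*(a) $\varepsilon^*(n,T)\gtrsim\operatorname{disc}(n)/\sqrt{nT}$ for all $n$ and $T$.*

*(b) If $T\le ck/(d\log^2 2k)$, then $\varepsilon^*(n,T)\ge cD(k)/(k\sqrt{\log2k})$ for all $n$.*

Together, the last two theorems give our main result. Let $T^*(n,\varepsilon)$ be the least $T\ge1$ with $\varepsilon^*(n,T)\le\varepsilon$.

**Theorem 7.** *For every class, every $n$, and every $\varepsilon\in(0,1]$, with $\Lambda=(Cd\log(2n/\varepsilon))^C$,*
$$\frac1\Lambda\left(\frac{\operatorname{disc}(n)^2}{n\varepsilon^2}+\kappa(\Lambda\varepsilon)\right)\le T^*(n,\varepsilon)\le\Lambda\left(\frac{\operatorname{disc}(n)^2}{n\varepsilon^2}+\kappa(\varepsilon/\Lambda)\right).$$
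*Moreover, for $T\ge n$,*
$$\frac{\operatorname{disc}(n)}{\sqrt{nT}}\lesssim\varepsilon^*(n,T)\lesssim\frac{\operatorname{disc}(n)}{\sqrt{nT}}.$$

### 4.4 When Exploration Is Charged

CORAL treats half the population on average, which can be expensive. Randomizing is cheap where two good policies disagree. The star number decides whether a few such regions cover everything that remains in doubt.

**Theorem 8.** *For every class and all $n,T$,*
$$n+\sqrt{\min\{s,n,(nT)^{1/3}\}\,nT}\ \lesssim\ R^*(n,T)\ \lesssim\ \min\big\{n\sqrt T,\ s^2\operatorname{disc}(n)(n+\sqrt{nT})\big\}.$$
*Exactly one of the following holds for a fixed class:*

1. *$s<\infty$, and $R^*(n,T)=\tilde\Theta(n+\sqrt{nT})$ for all $n,T$.*
2. *$s=\infty$, and $R^*(n,T)=\tilde\Theta(n\sqrt T)$ for all $T\ge n^2$.*

The next theorem shows that the exponent in the threshold $n^2$ cannot be lowered.

**Theorem 9.** *For axis-parallel decision trees on $\mathbb R^m$, with fixed $m$ and a fixed depth bound of at least two,*
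$$R^*(n,T)=\tilde\Theta\big(\min\{n\sqrt T,\ n+(nT)^{2/3}\}\big)\quad\text{for all }n,T.$$

Thus, when $n\ge T^2$, the total regret for trees is that of polylogarithmically many wasted rounds.

### 4.5 More Than Two Interventions

Theorem 7 extends to a finite intervention set $W$ at the cost of factors polynomial in $|W|$. Take $d$, $\operatorname{disc}$ and $\kappa$ to be maxima over the binary classes $\Pi_w=\{\mathbf 1[\pi(\cdot)=w]:\pi\in\Pi\}$ with $w\ne0$. For the upper bound, run CORAL for each $w$ against the default and add the estimates. For the lower bound, let costs depend on the intervention only through whether it equals $w$.

## 5 Examples

In the linear model of Shi et al. (2022) with two interventions, the predict-then-optimize rules are halfspaces. Table 2 compares them with thresholds and trees.

| Class | Rounds $T^*(n,\varepsilon)$ | Regret for $T\ge n^2$ |
|---|---|---|
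| Thresholds on a fixed score | $n^{-1}\varepsilon^{-2}+\varepsilon^{-1}$ | $\sqrt{nT}$ |
| Trees of fixed depth at least two | $n^{-1}\varepsilon^{-2}+\varepsilon^{-1}$ | $n\sqrt T$ |
| Halfspaces in $\mathbb R^m$, $m\ge2$ | $n^{-1/m}\varepsilon^{-2}+\varepsilon^{-2m/(m+1)}$ | $n\sqrt T$ |

*Table 2: Minimax rates, up to logarithmic factors.*

The entries follow from classical discrepancy bounds (Matoušek, 1999). A tree is a disjoint union of boundedly many boxes, and boxes have polylogarithmic discrepancy. Trees and thresholds also have $D(k)\ge1$ for all $k$. Hence $\kappa(\varepsilon)=\tilde\Theta(1/\varepsilon)$ for both.

Halfspaces have $\operatorname{disc}(k)=\Theta(k^{1/2-1/(2m)})$. By (1), the maximum defining $\bar D(k)$ is then attained within a polylogarithmic factor of $k$. This gives $\kappa(\varepsilon)=\tilde\Theta(\varepsilon^{-2m/(m+1)})$.

Thresholds have $s=2$. Trees can isolate any of finitely many points on a line, and halfspaces can do so on a circle, so both have $s=\infty$.

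## 6 Conclusion

Discrepancy and determinants decide how quickly totals reveal a good policy. The star number decides whether this can be done cheaply over a long horizon. Two questions remain. Our bounds lose factors polynomial in the VC dimension. We also have not determined the regret of every class with infinite star number when $T<n^2$. Halfspaces are the natural next case.

## Appendix A: Proofs Omitted from the Main Text

Write $P=D_x$, and let $\hat P$ be the empirical measure of $N$ features. We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). If a family of sets has at most $K$ traces on any $2N$ points, then with probability $1-\delta$, every member $S$ satisfies
$$P(S)\le2\hat P(S)+\beta,\qquad\hat P(S)\le2P(S)+\beta,\qquad\beta=C\log(2K/\delta)/N.\tag{3}$$

A *sample cover* $\Pi_0$ keeps one policy for each labeling of $N\le nT$ sampled features. Sauer's lemma gives $\log|\Pi_0|\lesssim1$. By (3), applied to disagreement sets, every policy differs from its representative on a set of mass $\lesssim1/N$.

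In regret upper bounds we take $\delta=(nT)^{-3}$, so failure events contribute $O(1)$.

### Proof of Lemma 1

Let $A_i$ be the $i$th summand in $Z_f$, and let $\Delta_i=z_i-z_i'$. The pairs $(A_i,\Delta_i)$ are i.i.d. with mean zero. Direct calculation gives
$$\mathbb E[A\Delta]=\mathbb E[f\tau],\qquad\mathbb EA^2=\mathbb E\frac{f^2}{\alpha(1-\alpha)},\qquad\mathbb E[\Delta^2\mid x,w]\le C.$$
Since $Z_f=n^{-1}(\sum_i A_i)(\sum_i\Delta_i)$, its mean is as claimed. Also,
$$n^2\,\mathbb EZ_f^2=n\,\mathbb E[A^2\Delta^2]+n(n-1)\big(\mathbb EA^2\,\mathbb E\Delta^2+2(\mathbb E[A\Delta])^2\big)\le Cn^2\,\mathbb EA^2.\qquad\square$$

### Proof of Theorem 2

Build a sample cover $\Pi_0$ from $\lceil\sqrt T\rceil$ rounds. These rounds and the approximation error cost $\lesssim n\sqrt T$.

Group the remaining rounds into pairs. Maintain a distribution $\omega$ on $\Pi_0$, initially uniform. In each pair, treat with probability
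$$\alpha=\alpha_0+(1-2\alpha_0)\bar\pi,\qquad\text{where }\bar\pi=\mathbb E_{\pi\sim\omega}\pi,\quad\alpha_0=1/(4\sqrt T).$$
Since $\bar\pi\le2\alpha$ and $1-\bar\pi\le2(1-\alpha)$,
$$\mathbb E_{\pi\sim\omega}(\pi-\alpha)^2=\bar\pi(1-\alpha)^2+(1-\bar\pi)\alpha^2\le2\alpha(1-\alpha).$$
Lemma 1 therefore gives $\mathbb E_{\pi\sim\omega}\mathbb EZ_{\pi-\alpha}^2\le C$.

Let $\bar Z_\pi$ be $Z_{\pi-\alpha}$ clipped to $[-Q,Q]$, where $Q=CL/\alpha_0$. Except with probability $T^{-4}$, we have $|\sum_i A_i|\le C\sqrt{nL}/\alpha_0$ and $|u-u'|\le C\sqrt{nL}$, so no clipping occurs. By Cauchy–Schwarz, clipping changes the mean by at most $C/T$.

Update $\omega(\pi)$ in proportion to $\omega(\pi)e^{-\bar Z_\pi/Q}$. The exponential weights inequality gives, for each $\pi\in\Pi_0$,
$$\sum_t\big(\langle\omega_t,\bar Z^t\rangle-\bar Z^t_\pi\big)\le Q\log|\Pi_0|+Q^{-1}\sum_t\langle\omega_t,(\bar Z^t)^2\rangle.$$
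Taking expectations yields $\sum_t\mathbb E[\langle\omega_t,V\rangle-V(\pi)]\lesssim\sqrt T$. Playing $\alpha$ in place of $\bar\pi$ costs at most $2\alpha_0$ per individual. Each pair has $2n$ individuals, which proves the bound. $\square$

### Proof of Lemma 3

The product $\rho_1^2\cdots\rho_j^2$ is the Gram determinant of $\pi_1,\dots,\pi_j$ in $L_2(\mu)$. We bound it by Cauchy–Binet, as in Matoušek (2013):
$$\rho_1^2\cdots\rho_j^2=\frac1{j!}\,\mathbb E_{x_1,\dots,x_j\sim\mu}\det[\pi_a(x_b)]^2\le\frac{D(j)^{2j}}{j!}\le\Big(\frac{eD(j)^2}{j}\Big)^j.$$
The sequence $\rho_j$ is nonincreasing, which gives the first claim.

For the second claim, assume $D(k)>0$. Let $\Pi_0$ consist of the rows of a matrix attaining $D(k)$, and let $\mu$ be uniform on its columns. The geometric mean of $\rho_1^2,\dots,\rho_k^2$ is $D(k)^2/k$. It is at most the geometric mean of the first $j$ terms. $\square$

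### Proof of Lemma 4

A greedy basis is bounded only on average. We therefore use it where it is small, and start again on the rest of $X$.

**Construction.** Let $H=\sum_{j\le k}1/j$ and $U_1=X$. At level $i=1,\dots,I$, let $\hat P$ be the empirical measure of sample $i$, and put $\mu=\hat P(\cdot\mid U_i)$. Run $k$ greedy steps in $L_2(\mu)$. Let $\phi_1,\dots,\phi_k$ be the Gram–Schmidt functions, with $\phi_j=0$ when $\rho_j=0$. Each is a linear combination of the chosen policies, so it is defined on all of $X$. Set
$$X_i=\Big\{x\in U_i:\sum_j\phi_j(x)^2/j\le32H\Big\},\qquad U_{i+1}=U_i\setminus X_i,$$
$$b_{ij}(x)=\frac{\mathbf 1_{X_i}(x)\,\phi_j(x)}{\sqrt{32Hj}},\qquad a_{\pi,ij}=\sqrt{32Hj}\,\langle\pi,\phi_j\rangle_\mu.$$
If $\hat P(U_i)=0$, take $X_i=\emptyset$ and set these coordinates to zero.

**Norms.** The sets $X_i$ are disjoint, so $\|b(x)\|\le1$. At each level, Lemma 3 gives
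$$\sum_jj\langle\pi,\phi_j\rangle_\mu^2=\sum_j\sum_{l\ge j}\langle\pi,\phi_l\rangle_\mu^2\le\sum_j\rho_j^2\le eH\bar D(k)^2.$$
Hence $\|a_\pi\|\le\gamma:=\sqrt{32eI}\,H\bar D(k)\lesssim\bar D(k)$. It follows that $|r_\pi|\le1+\gamma$ everywhere.

**Generalization.** Given the earlier samples, $U_i$ is fixed. Consider the sets $U_i\cap\{|f|>t\}$, where $t\in\mathbb R$ and $f$ is a linear combination of $k+1$ policies in $\Pi_0$. For fixed policies, $\{|f|>t\}$ is the preimage of a union of two halfspaces in $\mathbb R^{k+1}$. The family therefore has at most $|\Pi_0|^{k+1}(2N+1)^{2k+4}$ traces. With probability $1-\delta$, inequality (3) holds at all levels with $\beta\lesssim k/N\lesssim1/n$.

**The uncovered set.** Let $F=\sum_j\xi_j\phi_j/\sqrt j$, with independent standard normal $\xi_j$. For $x\in U_{i+1}$, the variance of $F(x)$ exceeds $32H$. So $F(x)^2>32H$ with probability at least $1/4$. Also $\mathbb E_\xi\mathbb E_\mu F^2\le H$. By (3) and Markov's inequality,
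$$P(U_{i+1})\le4\,\mathbb E_\xi P\big(U_i\cap\{F^2>32H\}\big)\le\tfrac14\hat P(U_i)+4\beta\le\tfrac12P(U_i)+5\beta.$$
The final bound also holds when $\hat P(U_i)=0$, because then $P(U_i)\le\beta$. Thus $P(U_{I+1})\le2^{-I}+10\beta\lesssim1/n$. On this set, $|r_\pi|\le1$.

**The covered sets.** On $X_i$, the remainder $r_\pi$ equals $f=\pi-\sum_j\langle\pi,\phi_j\rangle_\mu\phi_j$, and $\mathbb E_\mu f^2\le\rho_k^2$. Therefore
$$\mathbb E[r_\pi^2\mathbf 1_{X_i}]\le\int_0^{(1+\gamma)^2}P\big(U_i\cap\{f^2>t\}\big)\,dt\le\frac{2eD(k)^2}k+(1+\gamma)^2\beta.$$
Summing over the levels and adding $P(U_{I+1})$ finishes the proof. $\square$

### Proof of Theorem 5

The condition on $k$ ensures that all blocks are nonempty, that $N\gtrsim nT$, and that $R:=\lfloor T/(8M)\rfloor\ge T/(16M)$. Condition on the success of Step 1. The sample cover contributes error $\lesssim1/(nT)$. With $\theta=\mathbb E[b\tau]$, each $\pi\in\Pi_0$ satisfies
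$$\mathbb E[\pi\tau]=\langle a_\pi,\theta\rangle+\mathbb E[r_\pi\tau].$$

**Bias.** Given the signs, $\mathbb Ey_j=\mathbb E[\psi_j\tau]$. Since $\sum_jh_jh_j^\top=M\,\mathrm{Id}$, the bias of $\hat\theta$ is
$$\frac1M\sum_jv_jh_j,\qquad v_j=\mathbb E\big[(B\psi_j-\langle h_j,b\rangle)\tau\big].$$
Its squared norm is $M^{-1}\sum_jv_j^2$. For fixed $x$, the variable $\langle h_j,b(x)\rangle$ is a Rademacher sum of variance at most one. Averaging over the signs and using $|\tau|\le2$,
$$\mathbb Ev_j^2\le4\,\mathbb E(|\langle h_j,b\rangle|-B)_+^2\le16e^{-B^2/2}=4\delta/(nT).$$
So the bias has norm at most $2/\sqrt{nT}$ with probability $1-\delta$.

**Noise.** Given the signs, the $y_j$ are independent and sub-Gaussian with variance proxy $C/(nR)$. Hence $\langle a_\pi,\hat\theta\rangle$ has variance proxy
$$\frac{CB^2}{M^2nR}\sum_j\langle a_\pi,h_j\rangle^2\le\frac{CB^2\|a_\pi\|^2}{nT}.$$
A union bound gives $|\langle a_\pi,\hat\theta-\theta\rangle|\lesssim\bar D(k)/\sqrt{nT}$ for all $\pi\in\Pi_0$.

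**Remainder.** By Lemma 1, $Z_{r_\pi}$ has mean $\mathbb E[r_\pi\tau]$ and variance at most $C\,\mathbb Er_\pi^2$. Use a median of $\lceil C\log(2|\Pi_0|/\delta)\rceil$ means. With probability $1-\delta$, its error is $\lesssim\sqrt{\mathbb Er_\pi^2/T}$ for all $\pi\in\Pi_0$.

Lemma 4 now gives the first claim, after rescaling $\delta$. The output has excess cost at most twice the uniform error, so taking $\delta=1/(2nT)$ bounds $\varepsilon^*$.

For (2), take $k=\min\{n,\lfloor T/(CL)\rfloor\}$ and use (1). If $T<CL$, use fair coins and estimate zero. The error is then at most $2\lesssim1/T$. $\square$

### Proof of Theorem 6

All our lower bounds use $p=0$, constant labels, and standard normal $\eta_i$.

First, $\varepsilon^*\ge c/\sqrt{nT}$. To see this, put all mass on a point where two policies differ, and take $\tau=\pm1/(2\sqrt{nT})$. The two transcript laws have KL divergence at most $1/2$, so the output is wrong with constant probability.

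The main construction hides a good policy in a Gaussian background, as in lower bounds for adaptive sparse recovery (Price and Woodruff, 2013). We must shape the background so that it does not make some other policy much better.

**Step 1: geometry.** Fix $k$ with $D:=D(k)>0$. Determinants are integers, so $D\ge1$. Let $x_1,\dots,x_k$ attain $D$, and write $v_\pi=(\pi(x_j))_{j\le k}$. There are at most $(k+1)^d$ such vectors.

Put $\lambda=D^2/k$. For a distribution $\nu$ on these vectors, let $\Sigma_\nu=\mathbb E_\nu vv^\top$. Choose $\nu$ to maximize $\log\det(\mathrm{Id}+\Sigma_\nu/\lambda)$, and set
$$S=(\mathrm{Id}+\Sigma_\nu/\lambda)^{-1},\qquad\ell=\operatorname{tr}(\mathrm{Id}-S),\qquad\rho=\sqrt{\lambda\ell},\qquad\bar v_\pi=S^{1/2}v_\pi/\rho.$$
As in Kiefer and Wolfowitz (1960), first-order optimality gives $v_\pi^\top Sv_\pi\le\operatorname{tr}(S\Sigma_\nu)=\lambda\ell$, with equality on the support of $\nu$. Thus, for a policy $J\sim\nu$,
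$$\|\bar v_\pi\|\le1,\qquad\|\bar v_J\|=1,\qquad\mathbb E\,\bar v_J\bar v_J^\top=(\mathrm{Id}-S)/\ell\preceq\mathrm{Id}/\ell.\tag{4}$$

The uniform distribution on the rows attaining $D$ has $\det\Sigma=\lambda^k$. By Minkowski's determinant inequality, the maximum above is at least $k\log2$. Every eigenvalue $t$ of $\Sigma_\nu/\lambda$ is at most $k^2$, and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. Summing over eigenvalues gives
$$\ell\ge ck/\log2k,\qquad\rho\ge cD/\sqrt{\log2k}.\tag{5}$$

**Step 2: instances.** Let $A=C\sqrt{d\log2k}$ and $0<\sigma\le1/(2kA)$. Take $D_x$ uniform on the $k$ points and $g(\cdot,0)=0$. Let the vector of effects be
$$\tau=-k\sigma S^{1/2}\xi,\qquad\xi=\zeta+A\bar v_J,\qquad\zeta\sim N(0,\mathrm{Id}).$$
Then $V(\pi)=-\sigma\rho\langle\bar v_\pi,\xi\rangle$. By a union bound, the event
$$E=\Big\{\max_\pi|\langle\bar v_\pi,\zeta\rangle|\le A/8,\ \ \|S^{1/2}\zeta\|_\infty\le A\Big\}$$
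has probability at least $0.9$. On $E$ we have $\|\tau\|_\infty\le1$, so the instance is admissible. If also $\langle\bar v_{\hat\pi},\bar v_J\rangle\le1/2$, then
$$V(\hat\pi)-V(J)\ge\sigma\rho A/4.\tag{6}$$

**Step 3: information.** Let $\mathbb P_J$ be the law of the transcript and output given $J$. Let $\mathbb P_0$ be their law when $\xi=\zeta$. Let $N_t\in\mathbb R^k$ count the individuals treated at each point in round $t$. The total is
$$u_t=\langle m_t,\xi\rangle+N(0,n),\qquad m_t=-k\sigma S^{1/2}N_t.$$
The vector $m_t$ depends only on the past and on randomness independent of $\xi$. So under $\mathbb P_0$, the posterior of $\xi$ is Gaussian, with some mean $\hat\xi$ and covariance $\Gamma=(\mathrm{Id}+\sum_tm_tm_t^\top/n)^{-1}$. It follows that
$$\frac{d\mathbb P_J}{d\mathbb P_0}=\mathbb E_0\big[e^{A\langle\bar v_J,\xi\rangle-A^2/2}\,\big|\,\text{transcript}\big]=\exp\Big(A\langle\bar v_J,\hat\xi\rangle-\frac{A^2}2\bar v_J^\top(\mathrm{Id}-\Gamma)\bar v_J\Big).$$
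Since $\mathbb E_0\hat\xi=0$, (4) gives
$$\mathbb E_{J\sim\nu}\operatorname{KL}(\mathbb P_0\|\mathbb P_J)\le\frac{A^2}{2\ell}\,\mathbb E_0\operatorname{tr}(\mathrm{Id}-\Gamma).\tag{7}$$

Suppose $\ell\ge40$ and the right side of (7) is at most $1/50$. Under $\mathbb P_0$, the output is independent of $J$. By (4) and Markov's inequality, $\langle\bar v_{\hat\pi},\bar v_J\rangle>1/2$ then has probability at most $4/\ell\le0.1$. By Pinsker's inequality, its probability under $\mathbb P_J$, averaged over $J$, is at most $0.2$. Hence $E$ and (6) hold together with probability at least $0.7$. Errors are nonnegative, so
$$\varepsilon^*(n,T)\ge c\sigma\rho A.\tag{8}$$

**Step 4: part (b).** The matrix $\mathrm{Id}-\Gamma$ has rank at most $T$ and eigenvalues at most one, so its trace is at most $T$. By (5), the hypothesis of (b) ensures both conditions for (8). Take $\sigma=1/(2kA)$.

**Step 5: part (a).** For $k\le n$, we have $\mathbb E_0\|N_t\|^2\le n+n(n-1)/k\le2n^2/k$. Thus
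$$\mathbb E_0\operatorname{tr}(\mathrm{Id}-\Gamma)\le\frac1n\sum_t\mathbb E_0\|m_t\|^2\le2k\sigma^2nT.$$
Take $\sigma=A^{-1}\min\{1/(2k),\sqrt{\ell/(50knT)}\}$. Then (5) and (8) give
$$\varepsilon^*(n,T)\ge\frac{cD(k)}{\log(2k)\max\{k,\sqrt{nT}\}}.\tag{9}$$
If $\ell<40$, then $k\le C$ by (5), and (9) follows from the two-point bound.

Choose $k\le n$ with $D(k)=\bar D(n)$. Let $j$ be the least integer satisfying the hypothesis of (b), so $j\lesssim T$. If $k\le j$, then $k\le\sqrt{nj}\lesssim\sqrt{nT}$, and (9) gives $\varepsilon^*\gtrsim D(k)/\sqrt{nT}$. If $k>j$, part (b) and Lemma 3 give
$$\varepsilon^*\gtrsim\frac{D(j)}j\ge\frac{D(k)}{\sqrt{ejk}}\gtrsim\frac{D(k)}{\sqrt{nT}}.$$
In either case, (1) completes the proof. $\square$

### Proof of Theorem 7

Theorem 5 with $k=1$ gives $T^*\le T_0:=(Cd\log(2n/\varepsilon))^C/\varepsilon^2$. We therefore need only consider $T\le T_0$. In this range, every factor hidden by $\lesssim$ is at most a fixed power of $Cd\log(2n/\varepsilon)$. Take $\Lambda$ to be a sufficiently larger power.

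For the upper bound, let $T$ be the integer part of the claimed bound, and let $k=\min\{n,\kappa(\varepsilon/\Lambda)+1\}$. Since $\kappa(\varepsilon/\Lambda)\ge1$, Theorem 5 applies. Its first term contributes at most $\varepsilon/2$ by (1). If $k=n$, its second term is no larger than the first. Otherwise $D(k)<\varepsilon k/\Lambda$, so $D(k)/\sqrt{kT}\le\varepsilon/\Lambda$, and this term also contributes at most $\varepsilon/2$.

For the lower bound, Theorem 6(a) at $T=T^*$ gives the first term. Now suppose $k=\kappa(\Lambda\varepsilon)\ge1$. Since $k\le\varepsilon^{-2}$, the error bound in Theorem 6(b) exceeds $\varepsilon$. Hence $T^*>ck/(d\log^22k)$, which gives the second term.

The last assertion combines (2) with Theorem 6(a). $\square$

### Proof of Theorem 8

**Lower bound.** Put all mass on a point where two policies differ, and take $\tau=\pm1$. The first round alone gives $R^*\ge n/2$.

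Next, take a star of size $k=\lfloor\min\{s,n,(nT)^{1/3}\}\rfloor$, with $D_x$ uniform on its points. Let $a=k^{3/2}/\sqrt{nT}\le1$. Following $\pi_0$ has mean cost zero. In instance $0$, every deviation from $\pi_0$ has mean cost $a$. Instance $j$ differs only in that a deviation at $x_j$ has mean cost $-a$. Thus $\pi_j$ is optimal in instance $j$.

Let $K_{tj}$ and $N_{tj}$ count arrivals and deviations at $x_j$ in round $t$. The regrets satisfy
$$R_0=a\sum_{t,j}\mathbb E_0N_{tj},\qquad R_j\ge a\,\mathbb E_j\sum_t(K_{tj}-N_{tj}).$$
Since $k\le n$, a Chernoff bound gives $N_{tj}\le K_{tj}\le CLn/k$ except with probability $(4nT)^{-10}$. Therefore
$$\frac1k\sum_j\operatorname{KL}(\mathbb P_0\|\mathbb P_j)=\frac{2a^2}{nk}\sum_{t,j}\mathbb E_0N_{tj}^2\le\frac{CLaR_0}{k^2}+10^{-3}.$$

If $R_0>c\sqrt{knT}/L$, we are done. Otherwise this average is at most $1/50$. For uniform $j$, Markov's inequality bounds $\mathbb P_0(\sum_tN_{tj}>nT/(4k))$ by $4R_0/(anT)\le0.1$. By Pinsker's inequality, the corresponding probability under $\mathbb P_j$ is at most $0.2$. Also $\sum_tK_{tj}\ge nT/(2k)$ with probability at least $1/2$, since a binomial median is at least the integer part of the mean. The average of $R_j$ is thus at least $0.3\,anT/(4k)=c\sqrt{knT}$.

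**Upper bound.** By Theorem 2, we may assume $s<\infty$. Build a sample cover from $\lceil\sqrt{T/n}\rceil$ rounds. These rounds and the approximation error cost $\lesssim n+\sqrt{nT}$. We then eliminate policies in phases $i=1,2,\dots$ of length $s2^i$.

At the start of a phase, fix a survivor $\pi_0$. Let $E$ be the union of the sets $\{\pi\ne\pi_0\}$ over survivors $\pi$. Choose a minimal subcover $E_j=\{\pi_j\ne\pi_0\}$. Each member contains a point that lies in no other member. These points form a star, so there are at most $s$ members. Put $B_j=E_j\setminus\bigcup_{l<j}E_l$.

For each $j$, run CORAL for $2^i$ rounds, tuned as for (2). Obey its assignments on $B_j$, use private fair coins on $E_j\setminus B_j$, and follow $\pi_0$ elsewhere. Play $\pi_0$ in unused rounds, and throughout a final phase that cannot be completed.

In run $j$, CORAL faces an instance with effect $\tau\mathbf 1_{B_j}$ and noise of variance proxy at most two, which changes only constants. Survivors agree outside $E$. So the sum of the estimates approximates $V$ on the survivors, up to a common constant, within
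$$\varepsilon_i=CL^Cs\operatorname{disc}(n)\big((n2^i)^{-1/2}+2^{-i}\big).$$
Keep the policies within $2\varepsilon_i$ of the smallest estimate. The best policy in the cover survives, and every survivor is within $4\varepsilon_i$ of it.

At each $x$, the treatment probabilities of CORAL average to $1/2$ over a run. Run $j$ therefore has expected cost $(V(\pi_0)+V(\pi_j))/2$ per individual. Against the best policy in the cover, phase $i$ has regret at most $4ns2^i\varepsilon_{i-1}$. Summing over $2^i\le2T$ proves the bound.

**The dichotomy.** The case $s=\infty$ follows from the bounds above. For $s<\infty$, it remains to show that $\operatorname{disc}(n)$ is polylogarithmic.

The incidence matrix of $\Pi$ on $n$ points contains no permutation matrix of order $s+2$, nor the complement of one. Otherwise, deleting one column would leave a star of size $s+1$. Atminas (2017, Theorem 2.1) shows that the rows and columns of such a matrix can each be split into at most $t(s)$ classes so that, within every block, the rows are nested sets.

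On each column class, the set system is thus a union of $t(s)$ chains, each of hereditary discrepancy at most one. By Matoušek (2013, Theorem 3), a union of $t$ such systems, with $K$ sets on $n$ points, has discrepancy $O(\sqrt t\log(2Kn)\sqrt{\log 2n})$. Coloring the column classes separately gives $\operatorname{disc}(n)=O_s(\log^{3/2}2n)$. $\square$

### Proof of Theorem 9

Since $s=\infty$, Theorem 8 gives the lower bound and the upper bound $n\sqrt T$. It remains to achieve $\tilde O(n+(nT)^{2/3})$.

We use phases with accuracies $\varepsilon=1/2,1/4,\dots$. Each phase starts with a policy $\hat\pi$ of excess cost $\tilde O(\varepsilon)$. It first plays $\hat\pi$ for $N=1/\varepsilon$ rounds and keeps one feature from each.

**Cells.** On each axis, the sampled values and the open gaps that they leave form at most $2N+1$ pieces. Arrange these pieces in a balanced binary tree. Choosing one level per axis partitions $\mathbb R^m$ into cells, and there are $\tilde O(1)$ such partitions.

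After removing its intersection with at most $2m$ slabs that contain no sample point, any box is a disjoint union of $\tilde O(1)$ cells. By (3), every box or slab without a sample point has mass $\tilde O(\varepsilon)$. So each tree is, up to mass $\tilde O(\varepsilon)$, a disjoint union of $\tilde O(1)$ *occupied* cells, meaning cells that contain a sample point. There are $\tilde O(1/\varepsilon)$ occupied cells, and their masses sum to $\tilde O(1)$.

**Measurements.** Let $r=\lceil1/(n\varepsilon^2)\rceil$. For each occupied cell $Q$, treat everyone in $Q$ for $r$ rounds and nobody in $Q$ for $r$ rounds, following $\hat\pi$ outside $Q$. The difference of average costs estimates $\mathbb E[\tau\mathbf 1_Q]$ within $\tilde O(\varepsilon)$. This estimates $\mathbb E[\pi\tau]$ within $\tilde O(\varepsilon)$ for every tree, and a minimizer starts the next phase.

**Regret.** If needed, pad the phase with rounds of $\hat\pi$ so that its length lies between $r/\varepsilon$ and $\tilde O(r/\varepsilon)$. Following $\hat\pi$ incurs regret $\tilde O(nr)$. The changes inside cells add at most $4nr\sum_QP(Q)=\tilde O(nr)$. A phase, even if cut short, therefore has regret $\tilde O(n+\varepsilon^{-2})$.

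A completed phase has $T\ge r/\varepsilon\ge1/(n\varepsilon^3)$. Hence every phase that starts has $\varepsilon\ge(nT)^{-1/3}/2$. Summing over phases gives $\tilde O(n+(nT)^{2/3})$. $\square$
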